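# DIMENSION-DEPENDENT CONVERGENCE RATES FOR EQUILIBRIUM PROBLEMS WITH NONSPREADING MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study two iterations of Dhompongsa, Takahashi and Yingtaweesittikul, which combine a nonspreading mapping, an equilibrium problem and a monotone variational inequality. We estimate the worst-case residual of the $n$-th iterate in dimension $d\ge2$. For constant parameters it lies, up to constant factors, between $n^{-70/d}$ and $n^{-c/d}$, where $c>0$ is independent of $d$. For parameters varying in a compact admissible set it is $O(n^{-2^{-1600d}})$. If this set contains two suitable values, the worst case over linear data has exactly the order $n^{-2^{1-d}}$.

**Key Words and Phrases:** Nonspreading mappings, equilibrium problems, extragradient method, asymptotic regularity, lower bounds.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

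## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $f:C\times C\to\mathbb R$, write $EP(f)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. For a monotone, $k$-Lipschitz mapping $A:C\to H$, write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Following [16], we call $S:C\to C$ nonspreading if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2\qquad(x,y\in C).$$
Its fixed point set is $F(S)$. Throughout, $\Omega=F(S)\cap VI(C,A)\cap EP(f)$ is nonempty.

Building on Nadezhkina and Takahashi [19], Dhompongsa, Takahashi and Yingtaweesittikul [10] considered
$$u_n=T_{r_n}x_n,\qquad y_n=P_C(u_n-\lambda_nAu_n),\qquad v_n=P_C(u_n-\lambda_nAy_n),$$
where $T_r$ is the resolvent of $f$ and $P_C$ is the metric projection, followed by one of the updates
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)v_n,\tag{I}$$
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sv_n.\tag{II}$$
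They proved weak convergence to a point of $\Omega$. Their main step amounts to $\rho(x_n)\to0$, where
$$\rho(x)=\|x-Sx\|+\|x-T_1x\|+\|x-P_C(x-Ax)\|.$$
This residual vanishes exactly on $\Omega$.

With constant parameters, the residual is $O(n^{-1/2})$, independently of the dimension, for Mann's iteration of a nonexpansive mapping [2, 6], for the proximal point method [7] and for the extragradient method [8, 12]. For (I) and (II), the best of the first $n$ iterates also has this rate. On the other hand, finite dimensionality gives rates of metastability for Fejér monotone sequences [15], and rates with data-dependent constants for semialgebraic averaged mappings [5]. We know of no published bound for the last iterate of (I) or (II) that is uniform in $S$, $f$ and $A$.

In this paper, we prove such bounds and construct examples that limit their improvement. With constant parameters, the best exponent in dimension $d$ is of order $1/d$. With parameters varying in a compact set that contains two suitable values, it is positive but exponentially small in $d$. For linear data and $d\ge2$ it then equals $2^{1-d}$. We do not determine the exact exponents for nonlinear data.

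## 2. Preliminaries

We assume the usual conditions on $f$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The triples $\gamma_n=(\alpha_n,r_n,\lambda_n)$ lie in a compact set
$$\Gamma\subset(0,1)\times(0,\infty)\times(0,1/k).$$
This is the hypothesis of [10] together with boundedness of $\{r_n\}$, which is needed by Remark 4.4. Unless stated otherwise, $X\lesssim Y$ means $X\le cY$ with $c>0$ depending only on $k$ and $\Gamma$. We write $X\asymp Y$ if also $Y\lesssim X$. One step of either iteration with parameter $\gamma$ is denoted by $M_\gamma$.

Put $R=I-S$. Expanding squares shows that $S$ is nonspreading if and only if
$$\langle x-y,Rx-Ry\rangle\ge\|Rx-Ry\|^2-\tfrac12(\|Rx\|^2+\|Ry\|^2).\tag{2.1}$$
This implies (see [13])
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\|Rx\|\|Ry\|.\tag{2.2}$$

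**Lemma 2.1.** [4, 9] *For $r>0$ and $x\in H$, there is a unique $u=T_rx\in C$ such that $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(f)$.*

Our upper bounds rest on the next lemma. Its treatment of the extragradient step follows the idea of [18].

**Lemma 2.2.** *There is $L\ge1$, depending only on $k$ and $\Gamma$, such that for $x,x'\in C$ and $\gamma\in\Gamma$ we have $\|x-M_\gamma x\|\le L\rho(x)$ and*
$$\|M_\gamma x-M_\gamma x'\|^2+L^{-1}\rho(x)^2\le\|x-x'\|^2+L\rho(x')^2.\tag{2.3}$$

**Proof.** Let $u,y,v$ be computed from $x$. Put $z=x$ for (I), $z=v$ for (II), and
$$\varepsilon=\|x-u\|+\|u-y\|+\|z-Sz\|.$$
Since $\|v-y\|\le\lambda k\|u-y\|$, we have $\|x-M_\gamma x\|\lesssim\varepsilon$.

We first show that $\varepsilon\asymp\rho(x)$. The identity $T_sx=T_r(T_sx+\frac rs(x-T_sx))$ gives
$$\|x-T_rx\|\le(1+|1-r/s|)\|x-T_sx\|.$$
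The same bound holds for $Y_rx=P_C(x-rAx)$, because $Y_sx=P_C(x-rAx+(1-\frac rs)(Y_sx-x))$. Further, $I-Y_\lambda$ is $3$-Lipschitz. Finally, (2.2) and the triangle inequality give $\|Rx\|\le4\|Rx'\|+4\|x-x'\|$ for all $x,x'\in C$. These facts prove the equivalence.

Use primes for the quantities computed from $x'$. Put $p=u-y$, $w=v-y$ and $\nu=u-\lambda Ay-v$. The characterization of $P_C$ gives $\langle\nu,v-y'\rangle\ge0$ and
$$\langle\nu,w\rangle\le\lambda\langle Au-Ay,w\rangle-\|w\|^2\le\tfrac12(\lambda^2k^2\|p\|^2-\|w\|^2).$$
Hence $2\langle\nu,y-y'\rangle\ge\|w\|^2-\lambda^2k^2\|p\|^2$, and symmetrically for $\nu'$. Since $p-w=\nu+\lambda Ay$ and $A$ is monotone,
$$\begin{aligned}\|u-u'\|^2-\|v-v'\|^2&=2\langle(p-w)-(p'-w'),y-y'\rangle+\|p-p'\|^2-\|w-w'\|^2\\&\ge(1-\lambda^2k^2)\|p\|^2-4\varepsilon\varepsilon'.\end{aligned}$$
By Lemma 2.1,
$$\|u-u'\|^2\le\|x-x'\|^2-\|x-u\|^2+2\varepsilon\varepsilon'.$$

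Put $g=Sx-v$ for (I) and $g=x-Sv$ for (II). Then $\varepsilon\asymp\|x-u\|+\|p\|+\|g\|$. Apply the identity
$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2$$
to $M_\gamma x-M_\gamma x'$, for which $a-b=g-g'$. With (2.2) and the two preceding estimates, we get
$$\|M_\gamma x-M_\gamma x'\|^2\le\|x-x'\|^2-c_1\varepsilon^2+c_2\varepsilon\varepsilon',$$
where $c_1,c_2>0$ depend only on $k$ and $\Gamma$. Young's inequality gives (2.3). $\square$

Fix $x^*\in\Omega$ and put $D=\|x_1-x^*\|$. Taking $x'=x^*$ in (2.3), we obtain
$$\|x_n-x^*\|\le D,\qquad\sum_{n=1}^\infty\rho(x_n)^2\le LD^2.\tag{2.4}$$

As in [3, 11], we shall prescribe an orbit and then extend the mapping. Kirszbraun's theorem [14] states that a nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

**Lemma 2.3.** *Let $z_1,\dots,z_N\in\mathbb R^d$ be distinct, and let $R_1,\dots,R_N\in\mathbb R^d$ satisfy*
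$$\langle z_i-z_j,R_i-R_j\rangle\ge2\|R_i-R_j\|^2-\tfrac1{32}(\|R_i\|^2+\|R_j\|^2).\tag{2.5}$$
*Then there is a continuous nonspreading $S:\mathbb R^d\to\mathbb R^d$ with $Sz_i=z_i-R_i$.*

**Proof.** Let $\{e_i\}$ be the standard basis of $\mathbb R^N$. Put
$$\tilde z_i=(z_i,\tfrac12\|R_i\|e_i),\qquad\tilde R_i=(R_i,\tfrac18\|R_i\|e_i).$$
By (2.5), $\tilde z_i\mapsto\tilde z_i-4\tilde R_i$ is nonexpansive. Extend it to $\mathbb R^{d+N}$ and write the extension as $I-4\tilde R$. Then $\langle a-b,\tilde Ra-\tilde Rb\rangle\ge2\|\tilde Ra-\tilde Rb\|^2$, so $\tilde R$ is $\frac12$-Lipschitz.

For each $i$ with $R_i\ne0$, choose a continuous $\varphi_i:\mathbb R^d\to[0,1]$ with $\varphi_i(z_i)=1$, supported within distance $\frac12\|R_i\|$ of $z_i$. Make the supports disjoint and free of the other points $z_j$. Put $\psi=\frac12\sum\varphi_i\|R_i\|e_i$, and let $Rx$ be the $\mathbb R^d$-component of $\tilde R(x,\psi(x))$.

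Then $Rz_i=R_i$. On the support of $\varphi_i$ we have $\|Rx-R_i\|\le\frac12\|R_i\|$, so $\|\psi(x)\|\le\|Rx\|$ everywhere. Completing the square in the $\mathbb R^N$-component gives
$$\langle x-y,Rx-Ry\rangle\ge2\|Rx-Ry\|^2-\tfrac18\|\psi(x)-\psi(y)\|^2.$$
This implies (2.1). $\square$

For a sequence $\zeta$, write
$$\partial_{ij}\zeta=\|\zeta_{i+1}-\zeta_{j+1}\|^2-\|\zeta_i-\zeta_j\|^2.$$
The next lemma describes a spiral that grows slowly, avoids close returns, and then contracts briefly. The contraction will allow the residual to increase.

**Lemma 2.4.** *Let $m\ge1$ and $\sigma\ge24$ be integers and put $\tau=\sigma^2$. Let $\chi_t=1$ for $t\ge-\tau$ and $\chi_t=0$ otherwise. There are $\zeta_t\in\mathbb R^{2m}$ and $h_t\in[0,\delta/\sqrt\sigma]$, indexed by the integers $t\le0$, where $\delta=c_0\tau^{-2/m}$, such that:*

1. *$\|\zeta_t\|\le1$, both $\zeta_t$ and $h_t$ vanish for $t\le-\tau$, and $h_t=\delta/\sqrt\sigma$ for $t\ge-\sigma$;*
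2. *$\|\zeta_{t+1}-\zeta_t\|+|h_{t+1}-h_t|\lesssim\chi_t/\sqrt\tau$ for $t<0$;*
3. *$\partial_{ij}\zeta+(h_i-h_j)^2\lesssim(\chi_i+\chi_j)/\tau$ for $i,j<0$.*

*Here $c_0\in(0,1/72]$ and the implied constants are absolute.*

**Proof.** Put $\vartheta_\ell=\min\{1,\ell/\sigma\}$. We first find $\omega_1,\dots,\omega_m\in[0,1/\sigma]$ such that
$$\phi(\ell):=\frac1m\sum_{q=1}^m(1-\cos\ell\omega_q)\ge20\delta\vartheta_\ell^2\qquad(\ell=1,\dots,\tau).\tag{2.6}$$
Choose them independently and uniformly. The variable $X=(1-\cos\ell\omega_1)/\vartheta_\ell^2$ satisfies $\mathbb P(X\le s)\lesssim\sqrt s$. For $\ell\le\sigma$ this follows from $X\ge(\sigma\omega_1)^2/3$. For $\ell>\sigma$ it holds because $\ell\omega_1$ is uniform on an interval of length at least one. Thus $\mathbb Ee^{-X/s}\lesssim\sqrt s$, and Markov's inequality gives
$$\mathbb P(\phi(\ell)\le s\vartheta_\ell^2)\le(c\sqrt s)^m$$
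with $c$ absolute. For $s=20\delta$ and small $c_0$, this is less than $1/\tau$. So (2.6) can be achieved.

Identify $\mathbb R^{2m}$ with $\mathbb C^m$ and put
$$s_t=(3+t/\sigma)_+,\qquad g_t=(1+t/\tau)_+-\delta s_t^2,$$
$$\zeta_t=\frac{g_t}{\sqrt m}(e^{\mathrm i\omega_qt})_{q=1}^m,\qquad h_t=\frac\delta{\sqrt\sigma}\min\{1,(s_t-1)_+\}.$$
Then $0\le g_t\le1$, and $g_t\ge3/4$ for $t\ge-3\sigma$. The numbers $b_t=s_{t+1}^2-s_t^2$ satisfy
$$2s_t/\sigma\le b_t\le6\chi_t/\sigma,\qquad0\le b_{t+1}-b_t\le2/\sigma^2,$$
and $g_{t+1}-g_t=\chi_t/\tau-\delta b_t$. Statements 1 and 2 follow.

Let $i<j<0$ and $\ell=j-i$. From $\|\zeta_i-\zeta_j\|^2=(g_i-g_j)^2+2\phi(\ell)g_ig_j$ we get
$$\partial_{ij}\zeta=O(\chi_j/\tau)-2\delta B,\qquad B=(g_j-g_i)(b_j-b_i)+\phi(\ell)(g_ib_j+g_jb_i).$$
We claim that $B\ge\delta\vartheta_\ell^2b_j$. Both sides vanish if $j<-3\sigma$, so let $j\ge-3\sigma$.

If $g_i<1/2$, then $b_i=0$ and $B\ge b_j/4$, which suffices. If $g_i\ge1/2$, then $\ell\le\tau$. Using $s_j^2-s_i^2\le\min\{9,\ell b_j\}$ and $b_j-b_i\le\min\{b_j,2\ell/\sigma^2\}$, we have
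$$(g_j-g_i)(b_j-b_i)\ge-\delta(s_j^2-s_i^2)(b_j-b_i)\ge-9\delta\vartheta_\ell^2b_j.$$
By (2.6), $\phi(\ell)g_ib_j\ge10\delta\vartheta_\ell^2b_j$. This proves the claim.

Finally, $(h_i-h_j)^2\le\delta^2\vartheta_\ell^2/\sigma$. The left side vanishes unless $s_j\ge1$, and then $b_j\ge2/\sigma$. Hence $(h_i-h_j)^2\le2\delta B$, which gives statement 3. $\square$

**Lemma 2.5.** *Suppose that $p_1,\dots,p_K\in\mathbb R^d$ satisfy $\|p_l-p_i\|<\|p_j-p_i\|$ whenever $i<j<l$. Then $K<800d$.*

**Proof.** We may assume that $K\ge3$ and $p_K=0$. Put $s_j=p_{j+1}-p_j$ and $\ell_j=\|s_j\|>0$. All points after $p_j$ lie within $\ell_j$ of it. Hence $\|p_j\|\le\ell_j$, and $\ell_l\le2\ell_j$ for $l>j$. For $i<j<K$, put $D_{ij}=\|p_j-p_i\|^2-\|p_{j+1}-p_i\|^2>0$. Then
$$0<\sum_{l=j}^{K-1}D_{il}=\|p_j\|^2-2\langle p_i,p_j\rangle.\tag{2.7}$$

Fix $i$ and rescale so that $\ell_i=1$. Divide the indices $i<j<K$ into the nonempty classes
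$$I_a=\{j:2^{-a-1}<\ell_j\le2^{-a}\},\qquad a\ge-1.$$
Put $j(a)=\min I_a$ and $q_a=2^ap_{j(a)}$, so that $\|q_a\|\le1$. If $b\ge a+2$, then $j(a)<j(b)$, and (2.7) gives $\langle q_a,q_b\rangle\le2^{a-b-1}$. Consequently $\|\sum c_aq_a\|^2\le4\sum c_a^2$ whenever all $c_a\ge0$.

Take $c_a=(-\langle p_i,q_a\rangle)_+$. Since $\sum c_a^2=-\langle p_i,\sum c_aq_a\rangle$, we get $\sum c_a^2\le4$. By (2.7),
$$\sum_{j\in I_a}D_{ij}/\ell_j\le2^{1-a}+4c_a.$$
Taking $\ell^2$-norms and undoing the rescaling gives
$$\Big(\sum_{j>i}D_{ij}^2/\ell_j^2\Big)^{1/2}\le13\ell_i.$$

Let $G$ be the Gram matrix of the unit vectors $s_j/\ell_j$. For $j\ge i+2$ we have $2\langle s_i,s_j\rangle=D_{i+1,j}-D_{ij}$. Therefore $\sum_{j>i}G_{ij}^2\le1+(39/2)^2<382$. The standard trace bound for the rank (see [1]) now gives
$$(K-1)^2=(\operatorname{tr}G)^2\le d\operatorname{tr}(G^2)\le765d(K-1).\qquad\square$$

## 3. Main results

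In this section $H=\mathbb R^d$, and every statement applies to both (I) and (II). The estimates of Lemma 2.2 are homogeneous, so we may take $D=1$ when proving upper bounds. We begin with constant parameters.

**Theorem 3.1.** *Suppose that $\gamma_n=\gamma$ for all $n$. There is $c>0$, depending only on $k$ and $\gamma$, such that*
$$\rho(x_n)\lesssim Dn^{-c/d}.$$

**Proof.** By (2.4), we may assume that $n\ge144$ and $\rho(x_n)>0$. Put $p_i=x_{n-i}$ and $E(m)=\sum_{0\le i<m}\rho(p_i)^2\le L$. Summing (2.3) along pairs with a fixed difference of indices gives, for $0\le i<j\le j+m<n$,
$$\|p_i-p_j\|^2\ge L^{-1}E(i+1)-L\big(E(j+1)-E(j-i)\big),\tag{3.1}$$
$$\|p_{i+m}-p_{j+m}\|^2\ge\|p_i-p_j\|^2-L\big(E(j+m+1)-E(j+1)\big).\tag{3.2}$$

Let $K$ be the largest integer with $12^{K+2}\le n$. Put $E_q=E(12^q)$, let $I_q$ be the set of integers in $[12^q,2\cdot12^q)$, and define
$$Z_q(s)=12^{-2q}\sum_{i,j\in I_q}e^{-\|p_i-p_j\|^2/s}.$$
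The Fourier representation of the Gaussian shows that this kernel is positive definite and that
$$s^{-d/2}Z_q(s)=(4\pi)^{-d/2}\int_{\mathbb R^d}\Big|12^{-q}\sum_{j\in I_q}e^{\mathrm i\langle\xi,p_j\rangle}\Big|^2e^{-s\|\xi\|^2/4}\,d\xi.$$
This is nonincreasing in $s$, so $sZ_q'(s)\le\frac d2Z_q(s)$. By Markov's inequality, the pairs with $\|p_i-p_j\|^2\ge ds$ contribute at most half of $Z_q(s)$.

Put $s_q=E_{q+2}/(2Ld)$ and $\vartheta_q=1-E_q/E_{q+2}$. For $q<K$, the set $I_{q+1}$ consists of twelve translates of $I_q$. By (3.2), the kernel sum at $s=s_q$ over one translate is at most
$$U=e^{2L^2d\vartheta_q}12^{2q}Z_q(s_q).$$
By positive definiteness, the kernel sum between any two translates is also at most $U$.

Suppose that $\vartheta_q\le1/(4L^2)$. Then (3.1) gives $\|p_i-p_j\|^2\ge ds_q$ for $i,j\in I_{q+1}$ with $|i-j|\ge12^q$. So at least half of the sum over $I_{q+1}$ comes from equal or adjacent translates, and that sum is at most $72U$. If instead $\vartheta_q>1/(4L^2)$, the sum is at most $144U\le72e^{4L^2\vartheta_q}U$. Since $\vartheta_q\le\log(E_{q+2}/E_q)$, in both cases
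$$Z_{q+1}(s_q)\le\tfrac12(E_{q+2}/E_q)^{6L^2d}Z_q(s_q).$$

Put $Y_q=s_q^{-d/2}Z_q(s_q)$. Since $s_{q+1}\ge s_q$, multiplication gives
$$Y_K\le2^{-K}(L/E_0)^{12L^2d}Y_0.$$
We have $Y_0\le(2Ld/E_0)^{d/2}$. Also $s_K\le1/(2d)$ and $\|p_i-p_j\|\le2$, so $Y_K\ge(2d)^{d/2}e^{-8d}$. Thus
$$(E_0/L)^{13L^2d}\le e^{8d}2^{-K}.$$
Since $E_0=\rho(x_n)^2$ and $K\ge\log_{12}n-3$, the result follows. $\square$

Next, we show that the order $1/d$ cannot be improved, even for very simple $f$ and $A$. Let $P$ be the projection onto the first coordinate axis.

**Theorem 3.2.** *Let $d\ge2$ and $\gamma_n=\gamma$. Let*
$$f(x,y)=\nu\langle Px,y-x\rangle,\qquad A=\nu'P,$$
*where $\nu\ge0$ and $0\le\nu'\le k$ are not both zero. There is $c_d>0$, independent of $n$, with the following property. For every sufficiently large $n$, there are a continuous nonspreading mapping $S$ on $C=\mathbb R^d$ with $S0=0$ and a point $x_1$ with $\|x_1\|\le1$ such that*
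$$\rho(x_n)\ge c_dn^{-70/d}.$$

**Proof.** In this proof, constants may also depend on $\nu$ and $\nu'$. The point $v$ computed from $x$ is $x-\mu Px$, where
$$\mu=1-\frac{1-\lambda\nu'+\lambda^2\nu'^2}{1+r\nu}\in(0,1).$$

Fix an integer $Q\ge0$, positive integers $m_0,\dots,m_{Q-1}$ with $2+2\sum m_q\le d$, and a small $\eta>0$. Put $\tau_Q=\lceil n^{2^{-Q}}\rceil$ and $\tau_q=\tau_{q+1}^2$. For large $n$ we have $n\le\tau_0\le2n$. Let $\zeta^q,h^q,\delta_q$ be given by Lemma 2.4 for $m=m_q$ and $\sigma=\tau_{q+1}$. Define
$$B_0=\eta/3,\qquad B_{q+1}=\eta^2\delta_qB_q,$$
and, for $1-n\le t\le0$,
$$a_t^0=\frac{B_0}{\sqrt{\tau_0}},\qquad a_t^{q+1}=\eta^2B_qh_t^q,\qquad a_t=\Big(\sum_{q=0}^Q(a_t^q)^2\Big)^{1/2},$$
$$w_t=\tfrac14(1-t/\tau_0),\qquad\xi_t=(w_t,\eta B_0\zeta_t^0,\dots,\eta B_{Q-1}\zeta_t^{Q-1}).$$
Our orbit will be $x_{n+t}=X_t=(a_t,\xi_t)$, padded with zeros. For small $\eta$ we have $\|X_t\|\le1$. We add an index $*$, with $*+1=*$, at which all these sequences vanish. Put $V_t=X_t-X_{t+1}$.

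By Lemma 2.4(1), $a_t^q=B_q/\sqrt{\tau_q}$ for $t\ge-\tau_q$. Hence Lemma 2.4(2) gives, for large $n$,
$$\|V_t\|\lesssim\eta a_t.\tag{3.3}$$
Multiply Lemma 2.4(3) by $\eta^2B_q^2$ and sum over $q$. For $i,j\in\{1-n,\dots,-1,*\}$, this gives
$$\partial_{ij}\xi+\eta^{-2}(a_i-a_j)^2\lesssim\eta^2(a_i^2+a_j^2).\tag{3.4}$$
Indeed, $(a_i-a_j)^2\le\sum_q(a_i^q-a_j^q)^2$, and $w$ and $a^0$ contribute nothing when $i,j\ne*$. In Lemma 2.4, the index $*$ is represented by any time before $-\tau_0$. For a pair $(t,*)$, the additional contribution is
$$w_{t+1}^2-w_t^2+\eta^{-2}(a_t^0)^2\le-\frac1{8\tau_0}+\frac1{9\tau_0}<0.$$

The equation $M_\gamma X_t=X_{t+1}$ is equivalent to $Sz_t=z_t-R_t$, where
$$z_t=(\kappa_1a_t,\xi_t),\qquad R_t=\beta V_t-\kappa_2(a_t,0),$$
and
$$(\beta,\kappa_1,\kappa_2)=\begin{cases}(1/\alpha,\ 1,\ (1-\alpha)\mu/\alpha)&\text{for (I)},\\(1/(1-\alpha),\ 1-\mu,\ \mu)&\text{for (II)}.\end{cases}$$
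The $z_t$ are distinct because the $w_t$ are. By (3.3), $\|R_i-R_j\|\lesssim|a_i-a_j|+\eta(a_i+a_j)$. Also,
$$-2\langle\xi_i-\xi_j,(\xi_i-\xi_{i+1})-(\xi_j-\xi_{j+1})\rangle\le\partial_{ij}\xi.$$
Thus, with $c$ independent of $n$ and $\eta$,
$$2\|R_i-R_j\|^2-\langle z_i-z_j,R_i-R_j\rangle\le\tfrac\beta2\partial_{ij}\xi+c(a_i-a_j)^2+c\eta^2(a_i^2+a_j^2).$$
For small $\eta$, (3.4) bounds the right side by a constant times $\eta^2(a_i^2+a_j^2)$, while (3.3) gives $\|R_t\|\ge\kappa_2a_t/2$. So (2.5) holds for a fixed small $\eta$. Lemma 2.3 supplies $S$, and the index $*$ gives $S0=0$.

By the proof of Lemma 2.2,
$$\rho(x_n)\gtrsim\|x_n-v_n\|=\mu a_0\ge\mu B_Q/\sqrt{\tau_Q}.$$
The last quantity is at least a constant times $n^{-\theta}$, where
$$\theta=2^{-Q-1}+\sum_{q=0}^{Q-1}\frac{2^{1-q}}{m_q}.$$
For $d\le140$, take $Q=0$. For $d>140$, take $Q=\lceil\log_2d\rceil$ and $m_q=\lceil2^{-q/2}d/10\rceil$. Since $\sum_{q\ge0}2^{-q/2}<3.42$, we have $2+2\sum m_q\le2+2Q+0.684d\le d$. In both cases $\theta\le70/d$. $\square$

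We now allow the parameters to vary.

**Theorem 3.3.** *For every sequence $\{\gamma_n\}\subset\Gamma$,*
$$\rho(x_n)\lesssim Dn^{-2^{-1600d}}.$$

**Proof.** Write $\rho_t=\rho(x_t)\le\sqrt L$. By Lemma 2.2 and (2.4), for all $i$ and $t$,
$$\begin{aligned}\|x_{t+1}-x_i\|^2&\le\|M_{\gamma_t}x_t-M_{\gamma_t}x_i\|^2+4L\rho_i\\&\le\|x_t-x_i\|^2-L^{-1}\rho_t^2+5L^{3/2}\rho_i.\end{aligned}$$
Applying (2.3) to $x_{t+1}$ and $x_t$ also gives $\rho_{t+1}^2\le2L^3\rho_t^2$. So the numbers $b_t=\rho_t/(6L^{7/2})$ satisfy $b_{t+1}\le\sqrt{b_t}$, and
$$b_t>\sqrt{b_i}\quad\Longrightarrow\quad\|x_{t+1}-x_i\|<\|x_t-x_i\|.\tag{3.5}$$

Put $\mu_j=n^{-2^{-j}}$ for $j\ge1$. Let $t_j$ be the last $t\le n$ with $b_t\le\mu_j$, which exists by (2.4). Let $K=800d$ and suppose that $b_n>\mu_{2K}$. Since $b_{t+1}\le\sqrt{b_t}$, we have $t_1<\dots<t_{2K}<n$.

Put $p_j=x_{t_{2j-1}}$. By (3.5), $\|x_t-p_i\|$ is strictly decreasing for $t_{2i}<t\le n$. Hence $\|p_l-p_i\|<\|p_j-p_i\|$ for $i<j<l\le K$. This contradicts Lemma 2.5, so $b_n\le\mu_{2K}$. $\square$

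We call the data *linear* if $C=H$, the mappings $S$ and $A$ are linear, and $f(x,y)=\langle Bx,y-x\rangle$ with $B$ linear and monotone. Two triples $\gamma,\gamma'$ form a *switching pair* if they differ in exactly one coordinate, which for (II) must not be $\alpha$. The next orbit follows quarter circles between orthonormal vectors, as do the divergent products of projections in [17].

**Theorem 3.4.** *Let $d\ge2$ and let $\gamma,\gamma'\in\Gamma$ be a switching pair. For every sufficiently large $n$, there are linear data, a unit vector $x_1$ and a parameter sequence in $\{\gamma,\gamma'\}$ with at most $d-2$ changes such that*
$$\rho(x_n)\gtrsim d^{-1}n^{-2^{1-d}}.$$

**Proof.** Let $\{e_j\}$ be the standard basis and let $\eta>0$ be small. For $1\le j<d$, put
$$N_j=\lceil\eta^{-1}n^{2^{-j}}\rceil,\qquad\omega_j=\frac\pi{2N_j},\qquad G_jx=\omega_j(\langle x,e_j\rangle e_{j+1}-\langle x,e_{j+1}\rangle e_j).$$
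Let $J_\gamma$ be the sum of the $G_j$ with $j$ even, and $J_{\gamma'}$ the sum with $j$ odd.

Put $w(\gamma)=(\alpha,(1-\alpha)r,(1-\alpha)\lambda)$ for (I) and $w(\gamma)=(1-\alpha)(1,r,\lambda)$ for (II). The vectors $w(\gamma)$ and $w(\gamma')$ are linearly independent. So there are linear combinations $B_1,B_2,B_3$ of $J_\gamma,J_{\gamma'}$ with
$$\sum_iw_i(\gamma)B_i=-J_\gamma,\qquad\sum_iw_i(\gamma')B_i=-J_{\gamma'}.$$
Their coefficients, and all implied constants in this theorem, depend only on $k,\gamma,\gamma'$. Take
$$S=(I+B_1)^{-1},\qquad f(x,y)=\langle B_2x,y-x\rangle,\qquad A=B_3.$$
The $B_i$ are skew-symmetric and $\|B_i\|\lesssim\eta$. Thus $S$ is firmly nonexpansive, hence nonspreading, and $A$ is $k$-Lipschitz for small $\eta$. Moreover,
$$\rho(x)\asymp\sum_i\|B_ix\|\asymp\|J_\gamma x\|+\|J_{\gamma'}x\|.$$
For $\gamma_t\in\{\gamma,\gamma'\}$, expanding the resolvents shows that $M_{\gamma_t}-I-J_{\gamma_t}$ is a sum of terms $B_iXB_j$ with $\|X\|\lesssim1$. Hence
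$$|\langle(M_{\gamma_t}-I-J_{\gamma_t})x,\xi\rangle|\lesssim\rho(x)\rho(\xi).\tag{3.6}$$

Start at $x_1=e_1$ and use $\gamma$ for $n-1-\sum_{j\le d-2}N_j$ steps. Then, for $j=1,\dots,d-2$, perform a phase of $N_j$ steps, using $\gamma'$ for odd $j$ and $\gamma$ for even $j$.

Define $\xi_1=e_1$ and $\xi_{t+1}=\exp(J_{\gamma_t})\xi_t$. This sequence first rests at $e_1$, where $\rho\asymp\omega_1$. In phase $j$ it turns from $e_j$ to $e_{j+1}$, with $\omega_j\lesssim\rho(\xi_t)\lesssim\omega_{j+1}$. Therefore $\xi_n=e_{d-1}$,
$$\|\xi_{t+1}-\xi_t-J_{\gamma_t}\xi_t\|\lesssim\rho(\xi_t)^2,$$
and
$$\sum_{t<n}\rho(\xi_t)^2\lesssim n\omega_1^2+\sum_{j\le d-2}N_j\omega_{j+1}^2\lesssim d\eta.$$
By skew-symmetry and (3.6),
$$|\langle x_{t+1},\xi_{t+1}\rangle-\langle x_t,\xi_t\rangle|\lesssim\rho(x_t)\rho(\xi_t)+\rho(\xi_t)^2.$$
Summing and using (2.4), we get $|\langle x_n,e_{d-1}\rangle-1|\lesssim\sqrt{d\eta}+d\eta$. Take $\eta$ to be a small multiple of $1/d$. Then $\langle x_n,e_{d-1}\rangle\ge1/2$, and
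$$\rho(x_n)\gtrsim\langle(J_\gamma+J_{\gamma'})x_n,e_d\rangle\ge\omega_{d-1}/2\gtrsim d^{-1}n^{-2^{1-d}}.\qquad\square$$

Finally, we show that this example has the worst possible order among linear data.

**Theorem 3.5.** *Let $d\ge2$. For linear data and every sequence $\{\gamma_n\}\subset\Gamma$,*
$$\rho(x_n)\le c_dDn^{-2^{1-d}},$$
*where $c_d$ depends only on $d$, $k$ and $\Gamma$.*

**Proof.** Here implied constants may depend on $d$. By linearity we may take $x^*=0$. The residual is a seminorm with $\rho(x)\lesssim\|x\|$. Put $N_\gamma(x)^2=\|x\|^2-\|M_\gamma x\|^2$. By Lemma 2.2,
$$\rho(x)^2\lesssim N_\gamma(x)^2\lesssim\rho(x)\|x\|.\tag{3.7}$$

In the notation of that lemma, define linear mappings $R_1x=z-Sz$, $R_2x=x-u$ and $R_3x=u-v$. Then $\rho(x)\asymp\sum\|R_ix\|$. The numbers $\langle R_1x,z\rangle$, $\langle R_2x,u\rangle$ and $\langle R_3x,y\rangle$ are nonnegative, so $-\langle R_ix,x\rangle\lesssim\rho(x)^2$. Also, $I-M_\gamma$ is a combination of the $R_i$ with coefficients $\alpha$ or $1-\alpha$, and $\langle x-M_\gamma x,x\rangle\lesssim N_\gamma(x)^2$. Hence $|\langle R_ix,x\rangle|\lesssim N_\gamma(x)^2$. By polarization,
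$$|\langle R_ix,x'\rangle+\langle R_ix',x\rangle|\lesssim N_\gamma(x)N_\gamma(x').\tag{3.8}$$

Put $\mu_j=n^{-2^{-j}}$. We construct times $t_1<t_2<\dots\le n$ and orthogonal vectors $q_j$ of nonincreasing norms. With $P_j$ the projection onto the span of $q_1,\dots,q_j$, they will satisfy
$$P_jx_{t_j}=x_{t_j},\qquad\rho(q_j)\lesssim\mu_j,\qquad\rho(P_jx_t)\le\sum_{l\le j}\rho(q_l)\quad(t_j\le t\le n).\tag{3.9}$$
Choose $t_1$ with $\rho(x_{t_1})\lesssim\mu_1$ and put $q_1=x_{t_1}$. We may assume $q_1\ne0$. Then (3.9) holds for $j=1$, since $\|x_t\|$ is nonincreasing.

Given $j<d$, put $\xi_t=x_t-P_jx_t$. If $\xi_n=0$, the theorem follows from (3.9). Otherwise, let $t_{j+1}\in(t_j,n]$ maximize $\|\xi_t\|$ on $[t_j,n]$, and put $q_{j+1}=\xi_{t_{j+1}}$. For $t=t_{j+1}-1$, Lemma 2.2 and (3.9) give
$$\|\xi_t\|\le\|\xi_{t+1}\|\le\|M_{\gamma_t}\xi_t\|+O(\mu_j),\qquad\|\xi_{t+1}-\xi_t\|\lesssim\rho(\xi_t)+\mu_j.$$
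Consequently,
$$N_{\gamma_t}(\xi_t)^2\lesssim\mu_j\|\xi_t\|,\qquad\rho(q_{j+1})\lesssim\rho(\xi_t)+\mu_j.\tag{3.10}$$
By (3.7), $\rho(q_{j+1})\lesssim\mu_{j+1}$. By maximality, the coefficient of $q_{j+1}$ in each later iterate up to $x_n$ has absolute value at most one. This proves (3.9) for $j+1$.

The last step, $j=d-1$, can be improved. Here $\xi_t$ is a multiple of $q_d$. By (3.8) and (3.10), the component of $R_i\xi_t$ along $q_d$ is $O(\mu_{d-1})$. For $l<d$, the same estimates and (3.7) give
$$\frac{|\langle R_i\xi_t,q_l\rangle|}{\|q_l\|}\lesssim\mu_{d-1}\Big(\frac{\|\xi_t\|}{\|q_l\|}+\sqrt{\frac{\|\xi_t\|}{\|q_l\|}}\Big)\lesssim\mu_{d-1}.$$
So $\rho(\xi_t)\lesssim\mu_{d-1}$, and hence $\rho(q_d)\lesssim\mu_{d-1}$. Since $P_d=I$, (3.9) gives $\rho(x_n)\lesssim\mu_{d-1}$. $\square$

## 4. Applications

Let $W_d(n)$ be the supremum of $\rho(x_n)$ over all data in $\mathbb R^d$ with $D\le1$ and all parameter sequences in $\Gamma$. Put
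$$\theta_d=\sup\{\theta:W_d(n)=O(n^{-\theta})\}.$$

**Corollary 4.1.** *Let $d\ge2$.*

1. *If $\Gamma$ is a single point, then $c/d\le\theta_d\le70/d$, with $c>0$ independent of $d$. This remains true if we require $f=0$, or if we require $A=0$.*
2. *If $\Gamma$ contains a switching pair, then $2^{-1600d}\le\theta_d\le2^{1-d}$. Restricted to linear data, $W_d(n)$ has exactly the order $n^{-2^{1-d}}$ as $n\to\infty$.*

**Proof.** The first statement follows from Theorems 3.1 and 3.2, and the second from Theorems 3.3–3.5. $\square$

**Corollary 4.2.** *For either iteration and any constant admissible parameters, there are data in $\ell^2$ and a starting point such that $\limsup_n n^\theta\rho(x_n)=\infty$ for every $\theta>0$.*

**Proof.** Fix $\nu,\nu'$. For each $d\ge2$, take the example of Theorem 3.2 with $n=n_d$, and rescale it by $2^{-d}$. Choose $n_d\ge d$ so large that its residual at time $n_d$ is at least $n_d^{-71/d}$. Form the orthogonal sum of these examples. The sum of the mappings $S_d$ is well defined because $\|S_dx\|\le\|x\|$, and it is nonspreading because the defining inequalities add. Then $\rho(x_{n_d})\ge n_d^{-71/d}$ for every $d$. $\square$

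**Remark 4.3.** Lemma 2.2 uses only (2.2), so Theorems 3.1 and 3.3 also hold for nonexpansive $S$, and cover the iteration of [19]. Suppose that $S$ is nonexpansive, $A=0$ and the parameters are constant. Then $\|x_{n+1}-x_n\|$ is nonincreasing, hence $O(Dn^{-1/2})$ by (2.4). Taking $x'=x^*$ in (2.3) gives $\rho(x_n)\lesssim Dn^{-1/4}$ in every dimension. Theorem 3.2 shows that this is lost when $S$ is only nonspreading.

**Remark 4.4.** Without an upper bound on $r_n$ there is no uniform rate, even in $\mathbb R^2$. Let $S=I$, let $A$ be $k$ times the projection onto $\mathbb R(1,-1)$, and let $f(x,y)=\nu\langle Px,y-x\rangle$. Fix $\alpha,\lambda$, and take $x_1=(1,1)$, $r_t=1$ for $t<n-1$, and $r_{n-1}=1/\nu$. As $\nu\downarrow0$, we have $x_{n-1}\to x_1$ and $u_{n-1}\to(\frac12,1)$. So $\|Ax_n\|$ tends to a positive number independent of $n$.
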